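# A short proof that diffusion models are optimal for hypothesis testing

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model describes a distribution through its scores at all noise levels, which suggests testing goodness of fit by accumulating evidence across those levels. A recent manuscript shows that such a test attains the minimax separation rate $n^{-2\alpha/(4\alpha+1)}$ in total variation against $\alpha$-Hölder alternatives. We give a short, self-contained proof for the same test. It covers every $\alpha>0$ and needs no smoothness or periodicity of the null density. One variance inequality handles all of the test's $U$-statistics, and Plancherel's identity shows that the intermediate noise levels already carry enough signal. Neither Girsanov's theorem nor a separate analysis of the boundary is required. The same tools, with an elementary separation argument, also recover the manuscript's minimax rates in Fisher divergence.

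## 1 Introduction

Diffusion models generate samples by learning the scores of progressively noisier versions of the data (Song et al., 2021). The manuscript *Diffusion models are optimal for hypothesis testing*, cited below as [DM], asks whether these scores are equally suitable for testing. It finds the detection boundary in Fisher divergence at each noise level. Its main theorem (Theorem 6) states that integrating the resulting statistics over the noise level gives a rate-optimal test in total variation.

The proof in [DM] passes from total variation to integrated Fisher divergence, and must then follow that divergence down to zero noise. This takes a three-region boundary analysis, six lemmas of covariance calculations, and score estimates imported from Dou et al. (2024). Here we obtain the same conclusion without these steps. No result of either paper is assumed.

### 1.1 Background on diffusion models

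Let $\varphi_t$ be the $N(0,t)$ density. The variance exploding diffusion started from a density $f$ has marginal $p(\cdot,t)=f*\varphi_t$ and score $s=\partial_x\log p$. Write $p_0,s_0$ for the same objects under a known density $f_0$. The Fisher divergence at noise level $t$ is

$$\mathbb F_t=\mathbb F_t(f\,\|\,f_0)=\int_{\mathbb R}|s(x,t)-s_0(x,t)|^2p_0(x,t)\,dx. \tag{1}$$

### 1.2 Hypothesis testing

We observe $n\ge2$ independent draws $\mu_1,\dots,\mu_n$ from $f$ and test $f=f_0$. Put $I=[-1,1]$. Let $\mathcal F$ consist of the densities that vanish off $I$ and satisfy $0<c_d\le f\le C_d$ on $I$. Throughout, $f,f_0\in\mathcal F$ and $g=f-f_0$. In particular, $p\asymp p_0$ and $p_0\le C_d$.

For $\alpha>0$ and $m=\lfloor\alpha\rfloor$, let $\|u\|_{\alpha,A}$ be the least $M$ such that, on $A$, we have $|u^{(j)}|\le M$ for $0\le j\le m$ and $|u^{(m)}(x)-u^{(m)}(y)|\le M|x-y|^{\alpha-m}$. The smooth class of [DM] is

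$$\mathcal F_\alpha=\{f\in\mathcal F:\ \|f\|_{\alpha,I}\le L,\ \|f-f_0\|_{\alpha,\mathbb R}\le L\}.$$

Implicit constants depend only on $c_d,C_d,\alpha,L$ and, in lower bounds, on the constants in Assumption 1 below.

The *risk* of a test $\phi$ against a set $\mathcal A$ is $P_{f_0}\{\phi=1\}+\sup_{f\in\mathcal A}P_f\{\phi=0\}$, where an empty supremum is zero. The minimax rate $\varepsilon_t^*$ in Fisher divergence is defined in Appendix A. Two questions are answered in [DM].

**Question 1.** *How large must $\mathbb F_t$ be for a test of small risk to exist?*

**Question 2.** *Does combining the statistics from all noise levels give the best possible rate in total variation?*

### 1.3 Main contributions

Define

$$\tau=n^{-\frac4{4\alpha+1}},\qquad r(t)=\frac1{nt^{5/4}},\qquad\text{so that}\qquad r(\tau)=\tau^{\alpha-1}. \tag{2}$$

Our main contribution is a new proof of the answer to Question 2: the aggregated test of [DM] succeeds once $\mathrm d_{\rm TV}(f,f_0)^2$ is a large multiple of $\tau^\alpha$ (Theorem 3). The proof rests on two observations.

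First, each $U$-statistic in the test is an unbiased estimate of a squared norm in a Hilbert space. Its mean is therefore nonnegative, and its variance is controlled by an operator norm and a trace. A single pointwise Gaussian estimate, valid on the whole line, bounds both.

Second, since no noise level contributes a negative mean, the signal need only be found on part of the time axis. On $\tau<t<1$, frequency $\xi$ of $g$ receives weight at least a constant times

$$\int_\tau^1\xi^2e^{-t\xi^2}dt=e^{-\tau\xi^2}-e^{-\xi^2}. \tag{3}$$

This is of order one on the band $1\le|\xi|\le\tau^{-1/2}$. Compact support limits the energy of $g$ below the band, and smoothness limits the energy above it.

The complete proof of Theorem 3 consists of Lemmas 1–3, Propositions 1, 2 and 4, and Markov's inequality. It does not depend on the answer to Question 1, but we reprove that answer too. These are the rates (11) and (12) of [DM], the second now stated for all $t>0$:

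$$\varepsilon_t^*(\mathcal F)^2\asymp\frac1{nt^2}\wedge\frac1{nt^{5/4}}\wedge\frac1t, \tag{4}$$

$$\varepsilon_t^*(\mathcal F_\alpha)^2\asymp\frac1{nt^2}\wedge\frac1{nt^{5/4}}\wedge\left(\tau^{\alpha-1}+t^{\alpha-1}\right). \tag{5}$$

A lower bound requires room to perturb $f_0$. This is implicit in Propositions 9 and 12 of [DM], and we state it explicitly.

**Assumption 1** (lower bounds only)**.** *There are a fixed interval $J\subset I$ of positive length and a constant $\kappa>0$ with the following property. If $g$ is smooth, is supported in $J$ and has integral zero, then $f_0+g$ lies in the class under study whenever $\|g\|_\infty\le\kappa$ (for $\mathcal F$) or $\|g\|_{\alpha,\mathbb R}\le\kappa$ (for $\mathcal F_\alpha$).*

For $f_0$ Lipschitz on $I$, as in [DM], this holds for $\mathcal F$ whenever $c_d<1/2<C_d$, because $f_0$ takes the value $1/2$. Otherwise $\mathcal F$ contains only the uniform law. It holds for $\mathcal F_\alpha$ if, in addition, $\|f_0\|_{\alpha,I}\le L'$ for a fixed $L'<L$.

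The statistics and the rates are due to [DM], which takes its score estimator and its lower bound construction from Dou et al. (2024). The closest precedent for our method is Li & Yuan (2019), who show by Fourier analysis that a Gaussian kernel $U$-statistic at the single scale $\tau$ is minimax optimal. English et al. (2026) obtain the same exponent for a different, two-sample statistic built from a generative process.

Our tools are classical. The variance formula behind Lemma 2 is Hoeffding's (1948); see He et al. (2025, Theorem 6.1) for its Hilbert space form. Identity (3) expresses the energy dissipation of the heat equation, an $L^2$ analogue of de Bruijn's identity (Stam, 1959). Lemma 3 follows an argument in Titchmarsh (1937), and the $\chi^2$ calculation in Appendix C is Ingster's (Ingster & Suslina, 2003).

## 2 Testing in Fisher divergence

The following estimate makes no distinction between points inside, near and outside the support. It is proved in Appendix A.

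**Lemma 1.** *Let $t>0$, $\mu\in I$, $x\in\mathbb R$ and $z=(x-\mu)/\sqrt t$. Then*

$$\frac{\varphi_t(x-\mu)}{p_0(x,t)}\lesssim(1\vee t^{-1/2})\,e^{|z|}.$$

*If $t\le1$, then also $|s_0(x,t)|\lesssim t^{-1/2}e^{|z|}$.*

### 2.1 Very high noise regime

For $t\ge1$, set

$$\bar p=\frac1n\sum_i\varphi_t(x-\mu_i),\qquad \bar q=\frac1n\sum_i\mu_i\varphi_t(x-\mu_i),\qquad \hat p=\bar p\vee c_d\int_I\varphi_t(x-\mu)\,d\mu.$$

The score estimator of Dou et al. (2024) is $\hat s=(\bar q/\hat p-x)/t$, and the statistic of [DM] is $\widehat{\mathbb F}_t=\int(\hat s-s_0)^2p_0\,dx$. Appendix B.1 derives the known error bound for $\hat s$ from Lemma 1.

**Proposition 1.** *If $t\ge1$, then $E_f\int(\hat s-s)^2p_0\,dx\lesssim 1/(nt^2)$.*

### 2.2 High noise regime

Let $\Phi$ be a bounded measurable map from $I$ to a separable real Hilbert space $H$, and let $\bar\Phi=\int_I\Phi f_0$. Define

$$U(\Phi)=\binom n2^{-1}\sum_{i<j}\langle\Phi(\mu_i)-\bar\Phi,\Phi(\mu_j)-\bar\Phi\rangle,\qquad \theta(\Phi)=\Big\|\int_I\Phi g\Big\|^2.$$

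We say that $\Phi$ has *scale* $t\in(0,1]$ if

$$\int_I\langle\Phi(\mu),v\rangle^2d\mu\lesssim t^{-1}\|v\|^2\quad\text{for all }v\in H,\qquad \int_I\|\Phi(\mu)\|^2d\mu\lesssim t^{-3/2}. \tag{6}$$

**Lemma 2.** *If $\Phi$ has scale $t$, then $E_f|U(\Phi)-\theta(\Phi)|\lesssim\sqrt{\theta(\Phi)r(t)}+r(t)$.*

Take $H=L^2(\mathbb R;\mathbb R^2)$ and

$$\Phi_t(\mu)(x)=\frac{\big(s_0(x,t)\varphi_t(x-\mu),\ \varphi_t'(x-\mu)\big)}{\sqrt{p_0(x,t)}}. \tag{7}$$

Then $U(\Phi_t)$ is the statistic $\hat Q_t+\hat Q_t'$ in (16)–(17) of [DM]. We read the sums there as running over unordered pairs; the other reading changes only constants.

**Proposition 2.** *If $t\le1$, then $|\Phi_t(\mu)(x)|\lesssim t^{-1}e^{-|x-\mu|/\sqrt t}$, and $\Phi_t$ has scale $t$.*

Both results are proved in Appendix B.2. To connect them to $\mathbb F_t$, let $D_t(x,\mu)$ be the second coordinate of (7) minus the first. Then

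$$\int_ID_t(x,\mu)f(\mu)\,d\mu=\frac{p\,(s-s_0)}{\sqrt{p_0}},\qquad \int_ID_t(x,\mu)f_0(\mu)\,d\mu=0. \tag{8}$$

Subtracting and using $p\asymp p_0$ gives

$$\mathbb F_t\asymp\Big\|\int_ID_t(\cdot,\mu)g(\mu)\,d\mu\Big\|_2^2\le2\,\theta(\Phi_t). \tag{9}$$

### 2.3 Low noise regime

The cancellation in (8) bounds $\mathbb F_t$ by a modulus of continuity. Let $h=g/f_0$ on $I$ and $h=0$ elsewhere.

**Proposition 3.** *If $t\le1$, then*

$$\sqrt{\mathbb F_t}\lesssim t^{-1/2}\int_{\mathbb R}e^{-|z|}\,\|h(\cdot-\sqrt t z)-h\|_2\,dz.$$

*Proof.* By (8), $\int_ID_t(x,\mu)g(\mu)\,d\mu=\int_ID_t(x,\mu)f_0(\mu)(h(\mu)-h(x))\,d\mu$. By Proposition 2, its absolute value is $\lesssim t^{-1/2}\int e^{-|z|}|h(x-\sqrt tz)-h(x)|\,dz$. Apply (9) and Minkowski's integral inequality. $\square$

Since $\|h\|_2\lesssim1$, we have $\mathbb F_t\lesssim1/t$ throughout $\mathcal F$ for $t\le 1$. This accounts for the last term of (4).

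**Theorem 1.** *For all $t>0$ and $f_0\in\mathcal F$, the upper bound in (4) holds. Under Assumption 1, so does the lower bound.*

The proof is in Appendices B.3 and C.

## 3 Testing in total variation distance

### 3.1 Using smoothness in Fisher divergence

Write $\tilde g(\xi)=(2\pi)^{-1/2}\int g(x)e^{-i\xi x}dx$. The proof of the main theorem uses smoothness only through the next lemma.

**Lemma 3.** *If $f\in\mathcal F_\alpha$, $R>0$ and $0\le j\le\lfloor\alpha\rfloor$, then $\int_{|\xi|\ge R}|\xi|^{2j}|\tilde g|^2d\xi\lesssim R^{-2(\alpha-j)}$.*

*Proof.* Let $m=\lfloor\alpha\rfloor$. An increment of $g^{(m)}$ vanishes outside a set of measure at most $4$, so Plancherel's identity gives

$$\int(2-2\cos y\xi)\,\xi^{2m}|\tilde g|^2d\xi=\|g^{(m)}(\cdot+y)-g^{(m)}\|_2^2\le4L^2|y|^{2(\alpha-m)}.$$

Average over $0<y<2/R$. The nonnegative factor $2-2\cos y\xi$ has average $2-(R/\xi)\sin(2\xi/R)$, which is at least $1$ for $|\xi|\ge R$. This proves the case $j=m$. The other cases follow from $|\xi|^{2j}\le R^{2(j-m)}\xi^{2m}$ on $|\xi|\ge R$. $\square$

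Together with Proposition 3, this sharpens Theorem 1 for $t<\tau$. In that range [DM] introduces a series statistic when $\alpha\ge1$. We attain the same rate by reusing $U(\Phi_\tau)$.

**Theorem 2.** *Let $\alpha>0$ and let $f_0\in\mathcal F$ be $L$-Lipschitz on $I$. For all $t>0$, the upper bound in (5) holds. Under Assumption 1, so does the lower bound.*

The proof is also in Appendices B.3 and C.

### 3.2 Aggregation

The aggregated test of [DM] contains the series statistic, which follows Laurent (1996). We keep it so as to analyze the same test. Let $\psi_1=1/\sqrt2$, $\psi_{2k}(\mu)=\cos(\pi k(\mu+1))$ and $\psi_{2k+1}(\mu)=\sin(\pi k(\mu+1))$. With $K=\lceil\tau^{-1/2}\rceil$, put

$$\Psi=\big(\psi_k,\ \pi k(\psi_{2k+1}-\psi_{2k})\big)_{k=1}^K:\ I\to\mathbb R^{2K}.$$

Then $U(\Psi)$ is the statistic $\hat Q_K+\hat Q_K'$ in (19)–(20) of [DM]. Each of the two families of coordinates is orthogonal in $L^2(I)$, with squared norms at most $2\pi^2K^2$. The integrals in (6) are therefore at most $4\pi^2K^2\|v\|^2$ and $4\pi^2K^3$, so $\Psi$ has scale $\tau$.

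The test (22)–(23) of [DM] is

$$\phi_T=\mathbb 1\Big\{\int_0^T\widehat{\mathbb U}_t\,dt\ge C_\eta'\,n^{-\frac{4\alpha}{4\alpha+1}}\Big\},\qquad
\widehat{\mathbb U}_t=\begin{cases}\widehat{\mathbb F}_t,&t\ge1,\\ U(\Phi_t),&\tau<t<1,\\ U(\Psi),&t\le\tau.\end{cases} \tag{10}$$

The middle range supplies all the signal we need.

**Proposition 4.** *If $f\in\mathcal F_\alpha$, then $\|f-f_0\|_2^2\lesssim\int_\tau^1\theta(\Phi_t)\,dt+\tau^\alpha$.*

**Theorem 3** (Main theorem)**.** *Let $\alpha>0$, $f_0\in\mathcal F$ and $\eta>0$. There are $C_\eta,C_\eta'>0$, depending only on $\eta,\alpha,L,c_d,C_d$, such that for all $T\ge1$ and $C>C_\eta$,*

$$P_{f_0}\{\phi_T=1\}+\sup_{\substack{f\in\mathcal F_\alpha\\ \mathrm d_{\rm TV}(f,f_0)\ge Cn^{-2\alpha/(4\alpha+1)}}}P_f\{\phi_T=0\}\le\eta.$$

Appendix B.4 proves both statements. Theorem 3 contains Theorem 6 of [DM], which assumes $T\gtrsim n$ and a smooth, periodic $f_0$. If the constant in $T\gtrsim n$ permits $T<1$, then $n$ is bounded and the alternative is empty for large $C$, while our Type I bound holds for every $T>0$.

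The proof also applies to $\int_\tau^1U(\Phi_t)\,dt$ alone. Thus early stopping at $\tau$ costs no logarithmic factor in this problem.

## References

[DM] *Diffusion models are optimal for hypothesis testing.* Manuscript, authors not listed.

Z. Dou, S. Kotekal, Z. Xu and H. H. Zhou. From optimal score matching to optimal sampling. arXiv:2409.07032, 2024.

E. English, K. Fukumizu and T. Suzuki. Two-sample testing via generative processes. arXiv:2610.08277, 2026.

Z. He, R. Pogodin, Y. Li, N. Deka, A. Gretton and D. J. Sutherland. On the hardness of conditional independence testing in practice. arXiv:2512.14000, 2025.

W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19:293–325, 1948.

Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, 2003.

B. Laurent. Efficient estimation of integral functionals of a density. *Annals of Statistics*, 24:659–681, 1996.

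T. Li and M. Yuan. On the optimality of Gaussian kernel based nonparametric tests against smooth alternatives. arXiv:1909.03302, 2019.

Y. Song, J. Sohl-Dickstein, D. P. Kingma, A. Kumar, S. Ermon and B. Poole. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021.

A. J. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control*, 2:101–112, 1959.

E. C. Titchmarsh. *Introduction to the Theory of Fourier Integrals.* Oxford University Press, 1937.

# Appendices

## A Preliminaries

**Definition 1.** *A quantity $\varepsilon_t^*(\mathcal G)$ is the minimax rate over a class $\mathcal G$ if, for each $\eta\in(0,1)$, there are $C_\eta,c_\eta>0$, independent of $n$ and $t$, such that:*

*(i) (upper bound) some test has risk at most $\eta$ against $\{f\in\mathcal G:\mathbb F_t\ge C_\eta\,\varepsilon_t^*(\mathcal G)^2\}$;*

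*(ii) (lower bound) every test has risk at least $1-\eta$ against $\{f\in\mathcal G:\mathbb F_t\ge c_\eta\,\varepsilon_t^*(\mathcal G)^2\}$.*

We use Markov's inequality in the following form. Suppose $E|S-\theta|\lesssim\sqrt{\theta r}+r$, and let $\gamma\ge1$. Then

$$P\{S\ge\gamma r\}\lesssim\gamma^{-1}\ \text{ if }\theta=0,\qquad P\{S<\gamma r\}\lesssim\gamma^{-1/2}\ \text{ if }\theta\ge2\gamma r. \tag{11}$$

The second bound holds because its event forces $|S-\theta|\ge\theta/2$.

*Proof of Lemma 1.* The points $\nu\in I$ with $|\nu-\mu|\le\sqrt t$ form an interval of length at least $1\wedge\sqrt t$. Each satisfies $|x-\nu|/\sqrt t\le|z|+1$, and hence $\varphi_t(x-\nu)\ge e^{-|z|-1/2}\varphi_t(x-\mu)$. Integrating against $f_0\ge c_d$ proves the first claim.

For $t\le1$, that claim reads $\varphi_1(z)\lesssim e^{|z|}p_0$. Splitting the following integral at $|y|=|z|$ gives

$$\sqrt t\,|\partial_xp_0|\le\int|y|\varphi_1(y)f_0(x-\sqrt ty)\,dy\le|z|\,p_0+2C_d\,\varphi_1(z)\lesssim e^{|z|}p_0.\qquad\square$$

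## B Proofs of the upper bounds

### B.1 Very high noise

*Proof of Proposition 1.* Let $q=E_f\bar q$, so that $|q|\le p$ and $s=(q/p-x)/t$. The truncation level in $\hat p$ lies between $(c_d/C_d)p_0$ and $p$. Hence $\hat p\gtrsim p_0$ and $|\hat p-p|\le|\bar p-p|$. It follows that

$$t\,|\hat s-s|=\frac{|\bar q-q-(q/p)(\hat p-p)|}{\hat p}\lesssim\frac{|\bar q-q|+|\bar p-p|}{p_0}.$$

Both $\bar p$ and $\bar q$ have variance at most $n^{-1}E_f\varphi_t(x-\mu_1)^2$. By Lemma 1,

$$E_f\int(\hat s-s)^2p_0\,dx\lesssim\frac1{nt^2}E_f\int\frac{\varphi_t(x-\mu_1)^2}{p_0(x,t)}dx\lesssim\frac1{nt^2}\int\varphi_1(z)e^{|z|}dz\lesssim\frac1{nt^2}.\qquad\square$$

### B.2 High noise

*Proof of Lemma 2.* Put $\delta=\int_I\Phi g$ and $Y_i=\Phi(\mu_i)-E_f\Phi(\mu_i)$. Then

$$U(\Phi)-\theta(\Phi)=\frac2n\sum_i\langle Y_i,\delta\rangle+\binom n2^{-1}\sum_{i<j}\langle Y_i,Y_j\rangle,$$

and the summands are centered and pairwise uncorrelated. Since $f\le C_d$, (6) gives $E\langle Y_1,v\rangle^2\lesssim t^{-1}\|v\|^2$ and $E\|Y_2\|^2\lesssim t^{-3/2}$. Apply the first bound with $v=\delta$ and, conditionally on $Y_2$, with $v=Y_2$. This yields

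$$E_f|U(\Phi)-\theta(\Phi)|^2\lesssim\frac{\theta(\Phi)}{nt}+\frac1{n^2t^{5/2}}\le\theta(\Phi)r(t)+r(t)^2.$$

Take square roots. $\square$

*Proof of Proposition 2.* With $z=(x-\mu)/\sqrt t$, Lemma 1 gives

$$|\Phi_t(\mu)(x)|^2=\frac{\varphi_t(x-\mu)^2}{p_0}\Big(s_0^2+\frac{z^2}t\Big)\lesssim t^{-2}\varphi_1(z)e^{3|z|}\lesssim t^{-2}e^{-2|z|}.$$

Let $k(y)=t^{-1}e^{-|y|/\sqrt t}$. Then $\|\Phi_t(\mu)\|^2\lesssim\|k\|_2^2=t^{-3/2}$. Also $|\langle\Phi_t(\mu),v\rangle|\lesssim(k*|v|)(\mu)$, so Young's inequality gives

$$\int_I\langle\Phi_t(\mu),v\rangle^2d\mu\lesssim\|k\|_1^2\|v\|^2=4t^{-1}\|v\|^2.\qquad\square$$

### B.3 Fixed noise level: upper bounds in Theorems 1 and 2

This subsection is not needed for Theorem 3. Below, $\gamma$ is a large constant depending on $\eta$.

*Proof of the upper bound in Theorem 1.* For $t\ge1$, reject when $\widehat{\mathbb F}_t\ge\gamma/(nt^2)$. Suppose $f=f_0$ or $\mathbb F_t\ge4\gamma/(nt^2)$. By the triangle inequality in $L^2(p_0)$, an error forces $\int(\hat s-s)^2p_0\ge\gamma/(nt^2)$. This has probability $\lesssim1/\gamma$ by Proposition 1.

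For $t<1$, rejecting when $U(\Phi_t)\ge\gamma r(t)$ attains $r(t)$, by Lemma 2, Proposition 2, (9) and (11). Always accepting attains $1/t$, since Proposition 3 shows that $\{f\in\mathcal F:\mathbb F_t\ge\gamma/t\}$ is empty. Use whichever test has the smaller rate. $\square$

*Proof of the upper bound in Theorem 2.* For $t\ge\tau$ we have $t^{\alpha-1}\ge r(t)$, so Theorem 1 suffices. Let $t<\tau$. The right side of (5) is then of order $t^{\alpha-1}$ if $\alpha<1$, and of order $\tau^{\alpha-1}$ if $\alpha\ge1$. Extending $1/f_0$ by constants outside $I$ exhibits $h$ as $g$ times a bounded Lipschitz function on $\mathbb R$.

If $\alpha<1$, then $h$ is $\alpha$-Hölder on $\mathbb R$ and supported in $I$, so $\|h(\cdot-y)-h\|_2\lesssim|y|^\alpha$. Proposition 3 gives $\mathbb F_t\lesssim t^{\alpha-1}$, and always accepting attains the rate.

If $\alpha\ge1$, then $\|h(\cdot-y)-h\|_2\le|y|\,\|h'\|_2$. Moreover, $\|h'\|_2\lesssim\|g'\|_2+\|g\|_2\lesssim\|g'\|_2$, because $g(-1)=0$. Proposition 3, followed by Lemma 3 with $j=1$ and $R=\tau^{-1/2}$, gives

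$$\mathbb F_t\lesssim\|g'\|_2^2\lesssim\int\xi^2e^{-\tau\xi^2}|\tilde g|^2d\xi+\tau^{\alpha-1}=\|g*\varphi_\tau'\|_2^2+\tau^{\alpha-1}\lesssim\theta(\Phi_\tau)+r(\tau).$$

The last step uses (7) and $p_0\le C_d$. By Lemma 2 and (11), rejecting when $U(\Phi_\tau)\ge\gamma r(\tau)$ attains $r(\tau)=\tau^{\alpha-1}$. $\square$

### B.4 Aggregation: proof of the main theorem

*Proof of Proposition 4.* Keep only the second coordinate of (7) and use $p_0\le C_d$. This gives

$$C_d\,\theta(\Phi_t)\ge\|g*\varphi_t'\|_2^2=\int\xi^2e^{-t\xi^2}|\tilde g|^2d\xi.$$

Integrate over $\tau<t<1$. On $1\le|\xi|\le\tau^{-1/2}$, the resulting weight (3) is at least $e^{-1}(1-e^{-(1-\tau)})$. This is $\gtrsim1$, since $\tau\le2^{-4/(4\alpha+1)}$. Thus

$$\int_{1\le|\xi|\le\tau^{-1/2}}|\tilde g|^2d\xi\lesssim\int_\tau^1\theta(\Phi_t)\,dt.$$

By Lemma 3, the frequencies $|\xi|>\tau^{-1/2}$ contribute $O(\tau^\alpha)$ to $\|g\|_2^2$. Since $|\tilde g|^2\le\|g\|_1^2/(2\pi)\le\|g\|_2^2/\pi$, the frequencies $|\xi|<1$ contribute at most $(2/\pi)\|g\|_2^2$. Add the three ranges and absorb this last term, using $2/\pi<1$. $\square$

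*Proof of Theorem 3.* Write the statistic in (10) as $S+V$, and define $\Theta$, by

$$S=\int_0^1\widehat{\mathbb U}_t\,dt,\qquad V=\int_1^T\widehat{\mathbb F}_t\,dt\ge0,\qquad \Theta=\tau\,\theta(\Psi)+\int_\tau^1\theta(\Phi_t)\,dt.$$

At time $t<1$ the statistic uses a map of scale $t\vee\tau$, and

$$\int_0^1r(t\vee\tau)\,dt\le\frac5{n\tau^{1/4}}=5\tau^\alpha.$$

Integrating Lemma 2 over $t$ and applying Cauchy–Schwarz therefore gives

$$E_f|S-\Theta|\lesssim\sqrt{\Theta\tau^\alpha}+\tau^\alpha. \tag{12}$$

Set $C_\eta'=\gamma\ge1$, so that the threshold is $\gamma\tau^\alpha$.

*Type I error.* Under the null, $\Theta=0$, and Proposition 1 gives $E_{f_0}V\lesssim1/n\le\tau^\alpha$. Hence $E_{f_0}|S+V|\lesssim\tau^\alpha$, and $P_{f_0}\{\phi_T=1\}\lesssim\gamma^{-1}$.

*Type II error.* Under the alternative, $\|g\|_2^2\ge\|g\|_1^2/2\ge2C^2\tau^\alpha$. Since $\theta(\Psi)\ge0$, Proposition 4 gives $\Theta\ge2\gamma\tau^\alpha$ once $C$ is large in terms of $\gamma$. Since $V\ge0$, (11) and (12) give

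$$P_f\{\phi_T=0\}\le P_f\{S<\gamma\tau^\alpha\}\lesssim\gamma^{-1/2}.$$

Choose $\gamma$ large in terms of $\eta$, and then $C_\eta$ large in terms of $\gamma$. $\square$

## C Lower bounds

We treat both classes together, with $\alpha=0$ standing for $\mathcal F$. Let the interval $J$ of Assumption 1 have length $2\rho_0$. Fix a smooth odd function $\omega$ supported in $[-1,1]$, with $\omega\ge0$ on $[0,1]$ and $\omega(1/2)=1$.

For $0<\rho\le\rho_0$, choose $N=\lfloor\rho_0/\rho\rfloor\asymp1/\rho$ disjoint intervals $(x_i-\rho,x_i+\rho)$ in $J$. For $b\in\{-1,1\}^N$, set

$$f_b=f_0+g_b,\qquad g_b=\lambda\sum_{i=1}^Nb_i\,\omega\Big(\frac{\cdot-x_i}\rho\Big),\qquad\lambda=c\,\big(\rho^\alpha\wedge n^{-1/2}\rho^{-1/4}\big).$$

### C.1 Indistinguishability

We have $\int g_b=0$ and $\|g_b^{(j)}\|_\infty\lesssim c\rho^{\alpha-j}$ for $j\le m+1$, where $m=\lfloor\alpha\rfloor$. Consequently,

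$$|g_b^{(m)}(x)-g_b^{(m)}(y)|\lesssim c\rho^{\alpha-m}\big(1\wedge|x-y|/\rho\big)\le c|x-y|^{\alpha-m}.$$

For small $c$, Assumption 1 therefore places every $f_b$ in the class.

Put $a_i=\lambda^2\int_I\omega((\mu-x_i)/\rho)^2/f_0(\mu)\,d\mu\lesssim\lambda^2\rho$. With $b,b'$ independent and uniform,

$$1+\chi^2\big(E_bf_b^{\otimes n}\,\|\,f_0^{\otimes n}\big)=E_{b,b'}\Big(1+\sum_ib_ib_i'a_i\Big)^n\le\prod_i\cosh(na_i)\le e^{O(n^2\lambda^4\rho)}\le e^{O(c^4)}.$$

Here the base of the $n$th power equals $\int_If_bf_{b'}/f_0$ and so is nonnegative. Every test has risk at least $1-\frac12\sqrt{\chi^2}$ against $\{f_b\}$. Fix $c$ small enough in terms of $\eta$ that this is at least $1-\eta$.

### C.2 Separation

For this step [DM] invokes the analysis of Dou et al. (2024). We use only the fact that $p-p_0$ changes sign across each bump. Let $B=2\|\omega'\|_\infty\ge4$ and $t_0=(\rho_0/B)^2<1$.

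**Proposition 5.** *For every $b$, the following hold.*

*(i) If $B\sqrt t\le\rho$, then $\mathbb F_t(f_b\,\|\,f_0)\gtrsim\lambda^2/\rho^2$.*

*(ii) If $t\ge t_0$ and $\rho=\rho_0$, then $\mathbb F_t(f_b\,\|\,f_0)\gtrsim\lambda^2/t^2$.*

*Proof.* The function $w=(g_b*\varphi_t)/p_0$ has derivative $(p/p_0)(s-s_0)$. By Cauchy–Schwarz, for $x<y$,

$$\int_x^y(s-s_0)^2p_0\gtrsim\frac{|w(y)-w(x)|^2}{y-x}\,\min_{[x,y]}p_0. \tag{13}$$

(i) The function $g_b$ is Lipschitz with constant $\lambda B/(2\rho)$, so $\|g_b*\varphi_t-g_b\|_\infty\le\lambda/2$. At the two points $x_i\pm\rho/2$, the function $w$ therefore has opposite signs and modulus at least $\lambda/(2C_d)$. Lemma 1 with $\mu=x$ gives $p_0\gtrsim1$ on $I$. By (13), each of the $N$ bumps contributes $\gtrsim\lambda^2/\rho$.

(ii) Now $N=1$. For $0\le y\le\rho_0$ and $t\ge t_0$,

$$\varphi_t(\sqrt t-y)-\varphi_t(\sqrt t+y)=2e^{-1/2}\varphi_t(y)\sinh(y/\sqrt t)\gtrsim y/t.$$

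Integrate against $\lambda\omega(y/\rho_0)\ge0$. Since $\omega$ is odd, $g_b*\varphi_t$ has opposite signs and modulus $\gtrsim\lambda/t$ at $x_1\pm\sqrt t$. Between these points $p_0\asymp t^{-1/2}$, because $|x-\mu|/\sqrt t\le1+2/\sqrt{t_0}$ for all $\mu\in I$. Thus $w$ changes by $\gtrsim\lambda/\sqrt t$ over an interval of length $2\sqrt t$, and (13) gives the claim. $\square$

*Proof of the lower bounds in Theorems 1 and 2.* For $t\ge t_0$, part (ii) gives separation $\gtrsim c^2/(nt^2)$, which suffices. For $t<t_0$, take $\rho=B\sqrt\sigma$ with $t\le\sigma\le t_0$. Part (i) gives separation

$$\gtrsim c^2\big(\sigma^{\alpha-1}\wedge r(\sigma)\big).$$

The choice $\sigma=t$ yields (4), and also yields (5) unless $\alpha\ge1$ and $t<\tau$. In that remaining case, take $\sigma=\tau\wedge t_0\asymp\tau$, which gives order $c^2\tau^{\alpha-1}$ by (2). $\square$

Finally, for $\alpha>0$ the choice $\rho=\sqrt\tau\wedge\rho_0$ gives $\mathrm d_{\rm TV}(f_b,f_0)\asymp\lambda\asymp c\,n^{-2\alpha/(4\alpha+1)}$. This recovers Ingster's lower bound, so under Assumption 1 the rate in Theorem 3 cannot be improved.
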